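\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SV}{\mathsf{SV}}
\newcommand{\Rule}{\mathcal R}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Aut}{\mathcal A}
\newcommand{\TSV}{\mathcal T_{\SV}}
\newcommand{\st}{\mathsf s}
\newcommand{\en}{\mathsf e}
\newcommand{\evs}{\mathit{start}}
\newcommand{\eve}{\mathit{end}}
\newcommand{\events}{\mathit{events}}
\newcommand{\last}{\mathit{last}}

\title{A short construction of deterministic automata for\\
disjunction-free qualitative timeline-based planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In qualitative timeline-based planning, a plan is a family of timelines, and
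  synchronization rules constrain the order in which their tokens start and end.
  Della Monica, Montanari, and Sala proved that the solution plans are
  recognized by a deterministic finite automaton of singly exponential size when
  all rules are \emph{eager}, that is, disjunction-free and unambiguous. We give
  a short, self-contained proof of this result, using a different automaton. A
  plan violates a disjunction-free rule exactly when a certain graph, with one
  column of vertices per time point, has a cycle through a marked arc. An
  automaton can detect such a cycle by remembering reachability within the
  current column. The proof does not use unambiguity. It therefore applies to
  all disjunction-free qualitative problems, which answers a question of the
  same authors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Timeline-based planning goes back to work on the scheduling of space
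missions~\cite{Mus94}. A system is described by state variables. The history of
each variable, its \emph{timeline}, is a sequence of valued intervals called
\emph{tokens}, and \emph{synchronization rules} say how tokens must be placed
with respect to one another. In the formalization of~\cite{COU16}, plan existence
is EXPSPACE-complete~\cite{GMCO17}. When an adversary controls part of the
system, strategy existence is 2EXPTIME-complete~\cite{GMO20}, and controllers can
be obtained from a deterministic finite automaton (DFA) of doubly exponential
size that recognizes the solution plans~\cite{AGG22}.

In the \emph{qualitative} fragment, rules speak only of the order of events. Plan
existence is then PSPACE-complete, and solution plans are recognized by a
nondeterministic automaton of exponential size~\cite{DGLM20}. Synthesis, however,
calls for a deterministic one. This motivated the \emph{eager} fragment, proposed
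in~\cite{ADG24} and given its corrected form by Della Monica, Montanari, and
Sala~\cite{DMS25}. A rule is eager if it has no disjunction and is
\emph{unambiguous}, a syntactic condition that allows its events to be matched
greedily. The main theorem of~\cite[Section~7]{DMS25} provides, for every eager
problem, a DFA of singly exponential size accepting exactly the encodings of its
solution plans. The same paper shows that no such bound holds in the presence of
disjunctions~\cite[Section~5]{DMS25}, and asks whether unambiguity is needed as
well.

To our knowledge, the proof in~\cite{DMS25} is the only one available. Its
automaton maintains sets of partial matches, called viewpoints. Their evolution
is controlled by waiting lists, and their number is bounded by a linearity
condition. Correctness is established by comparing three kinds of witnesses
(matching, relaxed, and canonical) and then relating canonical witnesses to runs.

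In this paper, we obtain a DFA with the same guarantees in two steps, without
tracking any partial match. First, every requirement on a match of a
disjunction-free rule is an implication between two statements of the form ``this
endpoint occurs at time $i$ or later''. Hence a trigger has no match exactly when
an arc associated with it lies on a cycle of the implication graph, and one graph
serves all triggers (Lemma~\ref{lem:graph}). Second, a DFA can look for such
cycles by storing a reachability relation (Lemma~\ref{lem:summary}). The outcome
is a DFA of size $2^{O(|P|^2)}$ for \emph{every} disjunction-free qualitative
problem $P$ (Theorem~\ref{thm:main}). So unambiguity can be dropped.

The tools are classical. Describing an integer $z$ by the statements $z\ge i$ is
the \emph{order encoding}~\cite{CB94,TTKB09}, which Petke and Jeavons~\cite{PJ11}
used to map tractable constraint languages to tractable classes of clauses.
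Reading unsatisfiability off the cycles of a graph is standard for
2-SAT~\cite{APT79} and for order constraints~\cite{vB92,DD07}. Summarizing a
prefix by the paths through it is Shepherdson's idea for simulating two-way
automata~\cite{She59}. From~\cite{DMS25} we take the word encoding, the automaton
for plans (slightly simplified), and the view of matches as functions on
endpoints. What is new is the observation that these tools capture
disjunction-free rules, including the universal quantification over triggers. No
cited result is used in the proofs.

Section~\ref{sec:background} fixes the terminology. Sections~\ref{sec:words}
and~\ref{sec:plans} recall how plans are written as words and how these words are
recognized. Sections~\ref{sec:graph} and~\ref{sec:solutions} contain the two
steps of the proof, and Section~\ref{sec:conclusions} discusses its consequences.

\section{Background}
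\label{sec:background}

We only define the qualitative setting, in which a token may have any positive
integer duration.

\begin{definition}[State variable, timeline, plan]
  A \emph{state variable} $x$ has a finite domain $V_x$ and a transition function
  $T_x\colon V_x\to 2^{V_x}$. A \emph{token} for $x$ has a value in $V_x$ and a
  positive integer duration. A \emph{timeline} for $x$ is a finite sequence of
  tokens for $x$ in which a token of value $v$ can only be followed by one with
  value in $T_x(v)$. The tokens are laid out consecutively from time $0$, which
  gives each of them a \emph{start} and an \emph{end} time. Their total duration
  is the \emph{horizon}. A \emph{plan} over a finite nonempty set $\SV$ of state
  variables consists of one timeline for each variable, all with the same
  horizon.
\end{definition}

A \emph{disjunction-free qualitative rule}, or just a \emph{rule}, has one of the
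forms
\begin{align*}
  a_0[x_0=v_0] &\;\to\; \exists a_1[x_1=v_1]\dots a_k[x_k=v_k].\ \Cl,\\
  \top &\;\to\; \exists a_1[x_1=v_1]\dots a_k[x_k=v_k].\ \Cl,
\end{align*}
where the $a_j$ are distinct \emph{token names}, $x_j\in\SV$, and
$v_j\in V_{x_j}$. In the first form $a_0$ is the \emph{trigger}; a rule of the
second form is \emph{triggerless}. Each name $a$ of the rule, trigger included,
gives two \emph{terms} $\st(a)$ and $\en(a)$, which stand for its start and end
times. The \emph{clause} $\Cl$ is a conjunction of \emph{atoms} $t\le u$ and
$t<u$, where $t$ and $u$ are terms.

\begin{definition}[Match, solution plan]
  A \emph{match} of a rule in a plan assigns to each name $a_j$ a token of value
  $v_j$ on the timeline of $x_j$, so that all atoms of $\Cl$ hold. Different
  names may receive the same token. A triggerless rule is \emph{satisfied} if it
  has a match. A rule with a trigger is \emph{satisfied} if every token of value
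  $v_0$ on the timeline of $x_0$ is assigned to $a_0$ by some match.

  A \emph{disjunction-free qualitative planning problem} is a pair $P=(\SV,S)$,
  where $S$ is a finite set of rules. A \emph{solution plan} for $P$ is a plan
  over $\SV$ satisfying every rule in $S$.
\end{definition}

We write $|P|$ for the length of the description of $P$. The eager problems
of~\cite[Definition~3.1]{DMS25} are, by definition, the disjunction-free
qualitative problems whose rules are also unambiguous. We will not need the
latter notion.

\section{Plans as finite words}
\label{sec:words}

We use the encoding of~\cite[Section~4]{DMS25}. Let $V=\bigcup_{x\in\SV}V_x$. The
alphabet is
\[
  \Sigma=(\{-\}\times V)^{\SV}\ \cup\
  \bigl((V\times V)\cup\{\circlearrowleft\}\bigr)^{\SV}.
\]
A plan of horizon $H$ is \emph{encoded} by the word $\sigma_0\dots\sigma_{H-1}$
defined as follows. We have $\sigma_0(x)=(-,v)$, where $v$ is the value of the
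first token for $x$. For $0<i<H$, we have $\sigma_i(x)=(v,v')$ if at time $i$ a
token for $x$ of value $v$ ends and one of value $v'$ starts, and
$\sigma_i(x)={\circlearrowleft}$ if no token for $x$ ends at time $i$. The plan
of horizon $0$ is encoded by the empty word.

The \emph{event} $\evs(x,v)$ (resp., $\eve(x,v)$) occurs whenever a token for $x$
of value $v$ starts (resp., ends). For a given plan and $0\le i\le H$, let $E_i$
be the set of events occurring at time $i$. For $i<H$ we have
$E_i=\events(\sigma_i)$, where
\[
  \events(\sigma)=
  \{\evs(x,v)\mid \sigma(x)=(\,\cdot\,,v)\}\cup
  \{\eve(x,v)\mid \sigma(x)=(v,\,\cdot\,),\ v\in V\}.
\]
The set $E_H$ consists of the ends of the last tokens. No letter carries it, so
it will be taken into account by the final states.

\section{DFA accepting plans}
\label{sec:plans}

The DFA $\TSV$ stores the current value of each variable. Its states are an
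initial state $\iota$, a sink $\bot$, and the functions
$\nu\in\prod_{x\in\SV}V_x$. All states except $\bot$ are final. On a letter
$\sigma$, it moves
\begin{itemize}
\item from $\iota$ to $\nu$ if $\sigma(x)=(-,\nu(x))$ for all $x$;
\item from $\nu$ to $\nu'$ if, for all $x$, either
  $\sigma(x)={\circlearrowleft}$ and $\nu'(x)=\nu(x)$, or
  $\sigma(x)=(\nu(x),\nu'(x))$ and $\nu'(x)\in T_x(\nu(x))$;
\item to $\bot$ in all other cases.
\end{itemize}
We put $\last(\iota)=\emptyset$ and
$\last(\nu)=\{\eve(x,\nu(x))\mid x\in\SV\}$.

\begin{lemma}
  \label{lem:plans}
  $\TSV$ accepts exactly the encodings of plans over $\SV$. On the encoding of a
  plan of horizon $H$, it reaches a state $p$ with $\last(p)=E_H$.
\end{lemma}
\begin{proof}
  This is immediate for words of length at most one. For $H\ge1$, the plans of
  horizon $H+1$ are obtained from those of horizon $H$ by choosing, on each
  timeline, either to prolong the last token by one unit or to append a token of
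  duration one with an allowed value. These choices are the transitions in the
  second item, so the claim follows by induction.
\end{proof}

\section{From rules to graphs}
\label{sec:graph}

Throughout, a \emph{graph} is a finite directed graph in which some arcs are
\emph{marked}. In a union of graphs, an arc is marked if it is marked in one of
them. A walk, possibly empty, is marked if it uses a marked arc, and a
\emph{cycle} is a walk that ends where it starts. A graph is \emph{consistent} if
it has no marked cycle. In this section, we express the satisfaction of a rule as
the consistency of a graph.

Fix a rule $\Rule$ with clause $\Cl$ and a plan of horizon $H$. Add to $\Cl$ the
atom $\st(a)<\en(a)$ for each name $a$; this does not change the matches. Let $U$
be the set of terms of $\Rule$. If $a[x=v]$ occurs in $\Rule$, we say that
$\st(a)$ (resp., $\en(a)$) is \emph{available} in a set of events $E$ if
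$\evs(x,v)\in E$ (resp., $\eve(x,v)\in E$).

We single out one term $r$. If $\Rule$ has a trigger $a_0$, then $r=\en(a_0)$.
Otherwise we add to $U$ a dummy term $r$, which occurs in no atom, is available
in every set of events, and may be placed by a match at any time in
$\{0,\dots,H\}$.

Matches can now be identified with the functions $f\colon U\to\{0,\dots,H\}$ such
that
\begin{itemize}
\item[(M1)] every term $t$ is available in $E_{f(t)}$;
\item[(M2)] $f$ satisfies all atoms of $\Cl$;
\item[(M3)] for every name $a$, the term $\en(a)$ is not available in any $E_i$
  with $f(\st(a))<i<f(\en(a))$.
\end{itemize}
Indeed, a token with the variable and value required by $a$ starts at each time
when $\st(a)$ is available, and it ends at the first later time when $\en(a)$ is
available. Moreover, a token of a timeline is determined by its end time. Hence,
for both forms of rules, the plan satisfies $\Rule$ if and only if
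\begin{equation}
  \label{eq:sat}
  \text{for every $i\le H$ such that $r$ is available in $E_i$, some match $f$
    has $f(r)=i$.}
  \tag{$*$}
\end{equation}

The vertices of our graph are pairs $(t,i)$, to be read as ``$f(t)\ge i$'', and
its arcs are implications. We call $U\times\{i\}$ \emph{column} $i$. Let $K_i$ be
the complete graph on column $i$, with loops and without marks.

\begin{definition}[Slice, graph of a rule]
  For a set of events $E$, the \emph{slice} $L_i(E)$ is the graph on columns $i$
  and $i+1$ with the following arcs:
  \[
    \begin{array}{c@{\qquad}r@{\;\to\;}l@{\qquad}l}
      (1) & (t,i+1) & (t,i) & \text{for every $t\in U$;}\\[2pt]
      (2) & (t,i) & (t,i+1) & \text{for every $t\in U$ not available in $E$;}\\[2pt]
      (3) & (t,i) & (u,i) & \text{for every atom $t\le u$ of $\Cl$;}\\[2pt]
      (4) & (t,i) & (u,i+1) & \text{for every atom $t<u$ of $\Cl$;}\\[2pt]
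      (5) & (\en(a),i+1) & (\st(a),i)
          & \text{for every name $a$ with $\en(a)$ available in $E$.}
    \end{array}
  \]
  The arc $(r,i+1)\to(r,i)$ is marked if $r$ is available in $E$, and no other
  arc is marked. The \emph{graph of $\Rule$} on the plan is
  \[
    G=K_0\cup L_0(E_0)\cup\dots\cup L_H(E_H)\cup K_{H+1}.
  \]
\end{definition}

\begin{lemma}
  \label{lem:graph}
  The plan satisfies $\Rule$ if and only if $G$ is consistent.
\end{lemma}
\begin{proof}
  For $f\colon U\to\{0,\dots,H\}$, let $X_f=\{(t,i)\mid 0\le i\le f(t)\}$. No arc
  of $K_0$, of $K_{H+1}$, or of type (1) leaves $X_f$. An arc of $L_i(E_i)$ of
  type (2), (3), (4), or (5) leaves $X_f$ exactly when, respectively,
  \[
    f(t)=i,\qquad f(u)<i\le f(t),\qquad f(u)\le i\le f(t),\qquad
    f(\st(a))<i<f(\en(a)).
  \]
  Thus (M1) says that no arc of type (2) leaves $X_f$, (M2) says the same of
  types (3) and (4), and (M3) of type (5). That is, \emph{$f$ is a match if and
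    only if no arc of $G$ leaves $X_f$}.

  Fix $i\in\{0,\dots,H\}$. If a match $f$ has $f(r)=i$, then $X_f$ contains
  $(r,i)$ but not $(r,i+1)$, so there is no walk from $(r,i)$ to $(r,i+1)$.

  Conversely, suppose that there is no such walk, and let $X$ be the set of
  vertices reachable from $(r,i)$. It contains column $0$, by the arcs (1) and
  $K_0$. It misses column $H+1$, since from there $K_{H+1}$ and the arcs (1) lead
  to $(r,i+1)$. By the arcs (1) again, $X=X_f$ for the function
  $f(t)=\max\{j\mid (t,j)\in X\}$, and $f(r)=i$. No arc leaves $X$, so $f$ is a
  match.

  Therefore some match has $f(r)=i$ if and only if the arc $(r,i+1)\to(r,i)$ lies
  on no cycle. So \eqref{eq:sat} says that no marked arc lies on a cycle.
\end{proof}

For an illustration, take the rule
$a[x=v]\to\exists b[y=w].\ \st(b)\le\st(a)\wedge\en(a)\le\en(b)$, which is not
eager. Let $H=2$, let $x$ have a single token, of value $v$, and let $y$ have two
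tokens of value $w$. The violation of the rule appears as the following cycle,
whose last arc is marked:
\[
  (\en(a),2)\xrightarrow{(3)}(\en(b),2)\xrightarrow{(5)}(\st(b),1)
  \xrightarrow{(3)}(\st(a),1)\xrightarrow{(2)}(\st(a),2)
  \xrightarrow{(4)}(\en(a),3)\xrightarrow{(1)}(\en(a),2).
\]

\section{DFA accepting solution plans}
\label{sec:solutions}

It remains to test the consistency of $G$ while reading its slices from left to
right.

\subsection{Summaries}

Let $Z$ be a set of vertices of a graph $A$. The \emph{summary} $A|_Z$ is the
graph on $Z$ that has an arc $z\to z'$ whenever $A$ has a walk from $z$ to $z'$.
This arc is marked whenever some such walk is marked.

\begin{lemma}
  \label{lem:summary}
  Let $A$ and $B$ be graphs, with $A$ consistent, and let $Z$ be the set of their
  common vertices. Then $A\cup B$ and $A|_Z\cup B$ have the same summary on every
  set of vertices of $B$, and one is consistent if and only if the other is.
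\end{lemma}
\begin{proof}
  Take a walk of $A\cup B$ between vertices of $B$, and cut it at each visit to a
  vertex of $B$. Every piece is an arc of $B$ or a walk of $A$ between vertices
  of $Z$. So it can be replaced by an arc of $A|_Z\cup B$, which is marked if the
  piece is. Conversely, every arc of $A|_Z$ expands to a walk of $A$, which can
  be chosen marked if the arc is. The two graphs thus have walks, and marked
  walks, between the same pairs of vertices of $B$. This is the first claim. The
  second follows because every marked cycle of either graph visits a vertex of
  $B$: in $A\cup B$ since $A$ is consistent, and in $A|_Z\cup B$ since there are
  no other vertices.
\end{proof}

\subsection{The automaton for one rule}

The states of $\Aut_\Rule$ are the graphs on column $0$ and a sink $\bot$. The
initial state is $K_0$. On a letter $\sigma$, a state $q\ne\bot$ is updated as
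follows. If $q\cup L_0(\events(\sigma))$ is consistent, the new state is its
summary on column $1$, shifted to column $0$. Otherwise the new state is $\bot$.
We say that a state $q$ \emph{passes} a set of events $E$ if $q\neq\bot$ and
$q\cup L_0(E)\cup K_1$ is consistent.

\begin{lemma}
  \label{lem:rule}
  A plan of horizon $H$ satisfies $\Rule$ if and only if the state reached by
  $\Aut_\Rule$ on its encoding passes $E_H$.
\end{lemma}
\begin{proof}
  For $0\le i\le H$, let $G_i=K_0\cup\bigcup_{j<i}L_j(E_j)$. We claim that the
  state after $i$ letters is $\bot$ if $G_i$ is inconsistent, and is otherwise
  the summary of $G_i$ on column $i$, shifted to column $0$.

  This holds for $i=0$, since $K_0$ is its own summary. Suppose that it holds for
  some $i<H$. If $G_i$ is inconsistent, then so is $G_{i+1}$, and the state
  remains $\bot$. Otherwise, apply Lemma~\ref{lem:summary} to $A=G_i$ and
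  $B=L_i(E_i)$. Their common vertices form column $i$, and $B$ is a shifted copy
  of $L_0(\events(\sigma_i))$, so the claim holds for $i+1$.

  The same argument with $A=G_H$ and $B=L_H(E_H)\cup K_{H+1}$ shows that the last
  state passes $E_H$ if and only if $G$ is consistent. Lemma~\ref{lem:graph}
  concludes the proof.
\end{proof}

\subsection{The automaton for a problem}

Given $P=(\SV,S)$, let $\Aut_P$ be the synchronous product of $\TSV$ and the
automata $\Aut_\Rule$ for $\Rule\in S$. A state $(p,(q_\Rule)_{\Rule\in S})$ is
final if $p\neq\bot$ and every $q_\Rule$ passes $\last(p)$.

\begin{theorem}
  \label{thm:main}
  Let $P=(\SV,S)$ be a disjunction-free qualitative planning problem, for
  instance an eager one. The DFA $\Aut_P$ accepts exactly the words that encode
  solution plans for $P$. It has size $2^{O(|P|^2)}$ and can be built in time
  $2^{O(|P|^2)}$.
\end{theorem}
\begin{proof}
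  By Lemma~\ref{lem:plans}, a word that encodes no plan is rejected, and on the
  encoding of a plan of horizon $H$ we reach $\last(p)=E_H$. By
  Lemma~\ref{lem:rule}, this encoding is accepted if and only if the plan
  satisfies all rules.

  If $\Rule$ has $n_\Rule$ token names, a column has at most $2n_\Rule+1$
  vertices. Each ordered pair of them carries no arc, an unmarked arc, or a
  marked arc. Hence the number of states of $\Aut_P$ is at most
  \[
    \Bigl(2+\prod_{x\in\SV}|V_x|\Bigr)\,
    \prod_{\Rule\in S}\Bigl(1+3^{(2n_\Rule+1)^2}\Bigr)=2^{O(|P|^2)}.
  \]
  The alphabet has $2^{O(|P|\log|P|)}$ letters. Computing a transition, or
  testing whether a state is final, takes time polynomial in $|P|$, by
  reachability tests in graphs with two columns.
\end{proof}

\begin{remark}
  As in~\cite[Definition~4.1]{DMS25}, the last tokens of a plan end at its
  horizon. The automaton of that paper, on the other hand, only matches events
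  that are carried by letters. To adopt this reading, add the arc
  $(t,H)\to(t,H+1)$ to the last slice for each term $t$ occurring in the original
  clause. Like an arc of type (2), it forbids $f(t)=H$. If a trigger token ending
  at the horizon should raise no obligation, leave the last slice of that rule
  unmarked. Either change affects only the final states, and the same proofs
  apply.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We derived the exponential DFA for eager problems from two facts: satisfying a
disjunction-free rule means having no marked cycle in an implication graph, and
such cycles can be detected column by column. The automaton is built directly,
and it can replace the one of~\cite{DMS25} as an arena for strategy synthesis.

Of the two restrictions that define the eager fragment, unambiguity is thus
unnecessary for the exponential bound, whereas the absence of disjunctions cannot
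simply be dropped~\cite[Section~5]{DMS25}. In particular, each of Allen's thirteen
basic relations~\cite{All83} is a conjunction of atoms. Theorem~\ref{thm:main}
therefore allows all of them, between any two token names of a rule, including
the cases that eager rules exclude~\cite[Section~9]{DMS25}. A natural next
question is which limited uses of disjunction preserve the bound.

\end{document}
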